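\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short convergence proof for stochastic dual averaging methods with variance reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the minimization of an average of smooth convex functions plus a convex regularizer. We give a short, self-contained proof of the convergence theorems of Murata and Suzuki for their SVRDA and SADA methods, with the same step sizes and constants. The proof has no variance bound for the gradient estimator, and no norm of a gradient appears in it. We center the next iterate instead of the gradient, and the stochastic error is then bounded by comparing each component with its tangent. For SADA, a regrouping of one sum replaces the analysis of the table of stored gradients. The argument applies to any sampling distribution.
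\end{abstract}

\section{Introduction}
Regularized empirical risk minimization leads to problems of the form
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^d}\ \{P(x)=F(x)+R(x)\},\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where the losses $f_i$ are smooth and convex and the regularizer $R$ is convex.

Variance reduced methods such as SVRG \cite{JZ,XZ} and SAGA \cite{DBL} solve (\ref{problem}) with cheap stochastic iterations. Many of their guarantees concern an average of iterates, which may lose the sparsity that $R$ is meant to induce. Murata and Suzuki \cite{MS} addressed this with two methods, stochastic variance reduced dual averaging (SVRDA) and stochastic average dual averaging (SADA), whose output comes directly from a proximal step. Their main result is an inequality between consecutive stages \cite[Theorems 5.1 and 5.4]{MS}. All of their convergence rates follow from it.

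We reprove this inequality for both methods. The new proof has the following advantages:
\begin{itemize}
\item No gradient variance analysis: An identity expresses the stochastic error through tangents of the sampled component. Two one-line estimates then finish the proof for SVRDA.
\item No recursion for the table: A gradient stored by SADA is subtracted at most once before it is overwritten. Pairing its two occurrences reduces SADA to the same two estimates.
\end{itemize}
The whole proof is in Appendices \ref{appA} and \ref{appB}.

\section{Assumptions and notation}
The hypotheses are those of \cite{MS}, and $\|\cdot\|$ is the Euclidean norm.

\begin{assump}\label{a1}
For every $i$, the function $f_i:\mathbb{R}^d\to\mathbb{R}$ is convex and $L_i$-smooth, that is, it has an $L_i$-Lipschitz gradient.
\end{assump}
\begin{assump}\label{a2}
The function $R:\mathbb{R}^d\to\mathbb{R}$ is $\mu$-strongly convex for some $\mu\ge0$, where $\mu=0$ means ordinary convexity.
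\end{assump}
\begin{assump}\label{a3}
The minimum in (\ref{problem}) is attained at a point $x_*$.
\end{assump}
In \cite{MS} the proximal mapping of $R$ is also assumed to be cheap. This matters only for the running time.

Indices are drawn independently with probabilities $q_1,\dots,q_n>0$. We put
\[
h_i=\frac{f_i}{nq_i},\qquad L=\max_i\frac{L_i}{nq_i},
\]
so that every $h_i$ and $F=\sum_i q_ih_i$ are convex and $L$-smooth. Uniform sampling gives $L=L_{\max}=\max_iL_i$. Sampling with $q_i\propto L_i$ gives $L=\bar L=\frac1n\sum_iL_i$. (In the latter case an index with $L_i=0$ is never drawn. It can be ignored, since $f_i$ is affine and Lemma \ref{normalize} replaces it by zero.)

Besides the definition of convexity, we use three textbook facts (see \cite{NesBook}). An $L$-smooth function $h$ satisfies
\begin{equation}\label{descent}
h(x+y)\le h(x)+\langle\nabla h(x),y\rangle+\frac L2\|y\|^2 .
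\end{equation}
A $\sigma$-strongly convex function $\Psi$ with minimizer $v$ satisfies
\begin{equation}\label{growth}
\Psi(z)\ge\Psi(v)+\frac\sigma2\|z-v\|^2 .
\end{equation}
Finally, $x_*$ minimizes $\langle\nabla F(x_*),\cdot\rangle+R$.

\section{Related work and our contribution}
We first recall how the theorems were proved, and then say which parts of our argument are inherited.

Dual averaging is due to Nesterov \cite{NesDA}, and its regularized stochastic form is due to Xiao \cite{Xiao}. Chen, Lin, and Pe\~na \cite{CLP} added a proximal step to obtain sparse output. SVRDA and SADA combine that scheme with the SVRG and SAGA estimators.

The proof in \cite{MS} converts the stochastic error into the variance of the estimator by Young's inequality. It bounds this variance by a second moment and splits the result at $x_*$ with tuned weights. The two pieces are converted back to function values by two lemmas based on cocoercivity. For SADA, it also derives a recursion for the expected error of the table, solves it, and exchanges a double geometric sum.

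We know of no other proof of these two theorems. Later analyses of variance reduced dual averaging \cite{MS2,SJM}, and the reductions to online learning in \cite{Cut,JRGS}, concern different algorithms whose output is a convex combination of iterates. The simplified analysis in \cite{SJM} still goes through a variance lemma. Among recent short proofs for SAGA, \cite{FL} tracks the mean squared error of the table, and \cite{ZHM} treats $R=0$ with a step size smaller than $1/(nL)$.

Our proof avoids the passage to squared gradient norms and back. Let $g$ be the gradient estimator and $z$ a point that depends on the same sample. We use
\[
\E\langle \E g-g,\,z\rangle=\E\langle g,\,\delta\rangle,\qquad \delta=\E z-z .
\]
The fresh gradient in $g$ then appears through the tangent of the sampled component, evaluated at $\delta$. After a normalization, this tangent lies below $\frac L2\|\cdot\|^2$, and the proximal term absorbs it. Table \ref{comparison} lists what is removed.

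\begin{table}[ht]
\centering\small
\begin{tabular}{|p{2.7cm}|p{6cm}|p{5.4cm}|}
\hline
Step & Proof in \cite{MS} & This paper\\ \hline
Stochastic error & Young's inequality, second moment bound, weighted splitting & Centering of the iterate, (\ref{center})\\ \hline
Return to function values & Cocoercivity, through Lemmas A.2 and A.4 there & Two one-line estimates, (\ref{fresh}) and (\ref{anchor})\\ \hline
Table of SADA & Recursion in expectation, its solution, a double geometric sum & One pathwise regrouping, (\ref{regroup})\\ \hline
\end{tabular}
\caption{The stochastic parts of the two proofs}\label{comparison}
\end{table}

Several ingredients are not ours. The deterministic estimates (\ref{Rstep}) and (\ref{Fstep}) rearrange the standard comparison argument of \cite{Tseng,Xiao,CLP,MS}. Subtracting from each component its tangent at $x_*$ is a device of \cite{JZ,XZ}, applied to whole algorithms in \cite{ZSC}. Keeping the noise as an inner product with the next iterate occurs in the analysis of stochastic mirror descent \cite{HR}. Optimizing (\ref{fresh}) and (\ref{anchor}) over $y$ would give back cocoercivity at $x_*$. Our contribution is to see that, once the iterate is centered, they apply as they stand and give the exact constants, and that the same two estimates handle SADA after the regrouping (\ref{regroup}).

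\section{Algorithm description}
We restate the two methods of \cite{MS} in a common notation.

\subsection{The SVRDA method}
The inputs are $\widetilde x_0=\widetilde v_0\in\mathbb{R}^d$, $\eta>0$, $\alpha\in[0,1]$, and stage lengths $m_s\in\mathbb{N}$. Stage $s$ starts from
\[
x_0=\widetilde x_{s-1},\qquad v_0=(1-\alpha)\widetilde v_{s-1}+\alpha\widetilde x_{s-1},\qquad \phi_i^0=x_0\quad(1\le i\le n).
\]
For $t=1,\dots,m_s$, it draws $i_t$ and computes
\begin{align}
u_{t-1}&=\frac{(t-1)x_{t-1}+v_{t-1}}{t},\notag\\
g_t&=\nabla h_{i_t}(u_{t-1})-\nabla h_{i_t}(\phi_{i_t}^{t-1})+\sum_{i=1}^nq_i\nabla h_i(\phi_i^{t-1}),\label{gupdate}\\
v_t&=\argmin_z\Big\{\Psi_t(z)=\sum_{\tau=1}^t\big(\langle g_\tau,z\rangle+R(z)\big)+\frac\eta2\|z-v_0\|^2\Big\},\label{vupdate}\\
x_t&=\argmin_x\Big\{\langle g_t,x\rangle+R(x)+\frac{\eta t}2\|x-u_{t-1}\|^2\Big\}.\label{xupdate}
\end{align}
The stage returns $\widetilde x_s=x_{m_s}$ and $\widetilde v_s=v_{m_s}$. In SVRDA the reference points stay at $\phi_i^t=x_0$, so the sum in (\ref{gupdate}) is $\nabla F(x_0)$. The sampling used in \cite{MS} is $q_i\propto L_i$.

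\subsection{The SADA method}
SADA performs the same steps and then overwrites one reference point:
\[
\phi_{i_t}^t=u_{t-1},\qquad \phi_i^t=\phi_i^{t-1}\quad(i\ne i_t).
\]
The sampling used in \cite{MS} is uniform.

\section{Convergence analysis}
We state the stage inequality for each method and deduce the rates from it as in \cite{MS}. Assumptions \ref{a1}--\ref{a3} are in force throughout. The $O$ notation suppresses the initial error.

\subsection{Convergence analysis of SVRDA}
\begin{thm}\label{thm1}
Let $\eta\ge4L$ and $0\le\alpha\le1$. For every stage $s\ge1$ of SVRDA, whatever its length $m_s$,
\begin{equation}\label{main}
\begin{split}
&\E[P(\widetilde x_s)-P(x_*)]+\frac{\eta+m_s\mu}{2m_s}\E\|\widetilde v_s-x_*\|^2\\
&\quad\le\frac12\E[P(\widetilde x_{s-1})-P(x_*)]+\Big(\frac{\alpha\eta}{2m_s}-\frac\mu4\Big)\E\|\widetilde x_{s-1}-x_*\|^2\\
&\qquad+\frac{(1-\alpha)\eta}{2m_s}\E\|\widetilde v_{s-1}-x_*\|^2 .
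\end{split}
\end{equation}
\end{thm}
\begin{rem}
The case $q_i\propto L_i$, $\eta=4\bar L$ is exactly \cite[Theorem 5.1]{MS}.
\end{rem}
Appendix \ref{appA} contains the proof. Two choices of parameters turn (\ref{main}) into a contraction.

\begin{cor}[strongly convex regularizer]\label{corsc}
Let $\mu>0$, $\eta\ge4L$, $\alpha=\frac14$, and $m_s=\frac{\eta}{2\mu}\in\mathbb{N}$. Then
\[
V_s=\E[P(\widetilde x_s)-P(x_*)]+\frac{3\mu}2\E\|\widetilde v_s-x_*\|^2
\]
satisfies $V_S\le2^{-S}V_0$. For the smallest such $\eta$, the number of gradient evaluations needed for $\E[P(\widetilde x_S)-P(x_*)]\le\varepsilon$ is $O\big((n+\frac L\mu)\log\frac1\varepsilon\big)$. For $\E\|\widetilde v_S-x_*\|^2\le\varepsilon$ it is $O\big((n+\frac L\mu)\log\frac1{\mu\varepsilon}\big)$.
\end{cor}
\begin{proof}
The three squared distances in (\ref{main}) have coefficients $\frac{3\mu}2$, $0$, and $\frac{3\mu}4$, so $V_s\le\frac12V_{s-1}$. A stage costs at most $n+2m_s=O(n+L/\mu)$ evaluations.
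\end{proof}

\begin{cor}[general convex regularizer]\label{cornsc}
Let $\eta\ge4L$, $\alpha=0$, and $m_s=2^{s-1}m_1$. Then
\[
\E[P(\widetilde x_S)-P(x_*)]\le2^{-S}\Big[P(\widetilde x_0)-P(x_*)+\frac\eta{m_1}\|\widetilde x_0-x_*\|^2\Big].
\]
If $\eta$ and $m_1$ are $O(L)$, accuracy $\varepsilon$ takes $O\big(n\log\frac1\varepsilon+\frac L\varepsilon\big)$ gradient evaluations.
\end{cor}
\begin{proof}
Put $W_s=\E[P(\widetilde x_s)-P(x_*)]+\frac\eta{m_{s+1}}\E\|\widetilde v_s-x_*\|^2$. Dropping the terms with $\mu$ from (\ref{main}) gives $W_s\le\frac12W_{s-1}$. The first $S$ stages cost $O(nS+2^Sm_1)$ evaluations, and we take $S=\lceil\log_2(W_0/\varepsilon)\rceil$.
\end{proof}

\subsection{Convergence analysis of SADA}
\begin{thm}\label{thm2}
Let $\eta\ge5L$ and $0\le\alpha\le1$. Then (\ref{main}) holds for every stage of SADA.
\end{thm}
\begin{rem}
The case $q_i=1/n$, $\eta=5L_{\max}$ is exactly \cite[Theorem 5.4]{MS}. The choice $q_i\propto L_i$, which \cite{MS} does not treat for SADA, improves $L_{\max}$ to $\bar L$. For SAGA itself, gains of this kind are known \cite{Davis,GRB}.
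\end{rem}
Appendix \ref{appB} contains the proof.

\begin{cor}
Corollaries \ref{corsc} and \ref{cornsc} hold for SADA with $5L$ in place of $4L$.
\end{cor}
\begin{proof}
Their proofs use only (\ref{main}) and the bound $n+2m_s$ on the cost of a stage.
\end{proof}

\section{Conclusion and future work}
We have derived the convergence theorems for SVRDA and SADA, with their original constants, without bounding the variance of the gradient estimator. The regrouping for SADA holds on every sample path and does not involve the dual averaging update. It may therefore also shorten the analysis of other methods that store gradients.

\newpage
\appendix
\section{Proof of Theorem \ref{thm1}}\label{appA}
The two lemmas below apply to both methods.

\begin{lem}\label{normalize}
We may assume that $x_*=0$ and that, for all $i$ and $x$,
\begin{equation}\label{normal}
0\le h_i(x)\le\frac L2\|x\|^2,\qquad R(0)=0,\qquad R(x)\ge\frac\mu2\|x\|^2 .
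\end{equation}
\end{lem}
\begin{proof}
Move the origin to $x_*$ and put $c=\nabla F(0)$. Subtract from each $f_i$ its tangent at $0$, and replace $R$ by $R-R(0)+\langle c,\cdot\rangle$. Then $g_t$ becomes $g_t-c$. Hence $P$ and $\langle g_t,\cdot\rangle+R$ change only by constants, and the iterates stay the same. Now each $h_i$ and $R$ attains the minimum value $0$ at the origin, so (\ref{descent}) and (\ref{growth}) give (\ref{normal}).
\end{proof}

Assume (\ref{normal}) from now on; in particular, $P(x_*)=0$. Fix a stage $s$, write $m=m_s$, and condition on the earlier stages. Let $\E_t$ be the expectation over $i_t$ given the past. Define
\begin{align*}
z_t&=tx_t-(t-1)x_{t-1},&\ell_t(y)&=h_{i_t}(u_{t-1})+\langle\nabla h_{i_t}(u_{t-1}),y-u_{t-1}\rangle,\\
\delta_t&=\E_tz_t-z_t,&b_t&=\nabla h_{i_t}(\phi_{i_t}^{t-1}).
\end{align*}
Thus $\ell_t$ is the tangent of the sampled component, and $g_t=\nabla\ell_t-b_t+\E_tb_t$.

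\begin{lem}\label{mainlemma}
If $\eta\ge L$, then
\[
\E\Big[mP(x_m)+\frac{\eta+m\mu}2\|v_m\|^2\Big]\le\frac\eta2\|v_0\|^2+\E\sum_{t=1}^m\Big[\ell_t(\delta_t)-\langle b_t,\delta_t\rangle-\frac{\eta-L}2\|\delta_t\|^2\Big].
\]
\end{lem}
\begin{proof}
Let $M_t=\Psi_t(v_t)$, so $M_0=0$. The map $X(z)=((t-1)x_{t-1}+z)/t$ sends $z_t$ to $x_t$ and $v_{t-1}$ to $u_{t-1}$. Substituting $x=X(z)$ in (\ref{xupdate}) shows that $z_t$ minimizes $\langle g_t,z\rangle+tR(X(z))+\frac\eta2\|z-v_{t-1}\|^2$. We compare with $z=v_t$, using first the convexity of $R$ and then (\ref{growth}) for $\Psi_{t-1}$:
\begin{equation}\label{Rstep}
\begin{split}
&\langle g_t,z_t\rangle+tR(x_t)+\frac\eta2\|z_t-v_{t-1}\|^2\\
&\qquad\le(t-1)R(x_{t-1})+\langle g_t,v_t\rangle+R(v_t)+\frac\eta2\|v_t-v_{t-1}\|^2\\
&\qquad\le(t-1)R(x_{t-1})+M_t-M_{t-1}.
\end{split}
\end{equation}
The function $\bar\ell_t=\E_t\ell_t$ is the tangent of $F$ at $u_{t-1}$. It is affine and lies below $F$, so (\ref{descent}) gives
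\begin{equation}\label{Fstep}
\begin{split}
tF(x_t)&\le t\bar\ell_t(x_t)+\frac L{2t}\|z_t-v_{t-1}\|^2\\
&\le(t-1)F(x_{t-1})+\bar\ell_t(z_t)+\frac L2\|z_t-v_{t-1}\|^2 .
\end{split}
\end{equation}
Adding (\ref{Rstep}) and (\ref{Fstep}) and summing over $t$, we get
\begin{equation}\label{pathwise}
mP(x_m)\le M_m+\sum_{t=1}^m\Big[\bar\ell_t(z_t)-\langle g_t,z_t\rangle-\frac{\eta-L}2\|z_t-v_{t-1}\|^2\Big].
\end{equation}
Here $M_m\le\frac\eta2\|v_0\|^2-\frac{\eta+m\mu}2\|v_m\|^2$, by (\ref{growth}) for $\Psi_m$ at $z=0$.

It remains to center $z_t$. The mean minimizes the mean squared distance, so $\E_t\|z_t-v_{t-1}\|^2\ge\E_t\|\delta_t\|^2$. Moreover,
\begin{equation}\label{center}
\E_t\big[\bar\ell_t(z_t)-\langle g_t,z_t\rangle\big]=\bar\ell_t(0)+\E_t\langle g_t,\delta_t\rangle=\E_t\big[\ell_t(\delta_t)-\langle b_t,\delta_t\rangle\big].
\end{equation}
The first equality holds because $\bar\ell_t$ has slope $\E_tg_t$. The second holds because $g_t=\nabla\ell_t-b_t+\E_tb_t$ and $\E_t\delta_t=0$. Taking expectations in (\ref{pathwise}) proves the lemma.
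\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
For every $y$, convexity and (\ref{normal}) give
\begin{equation}\label{fresh}
\ell_t(y)\le h_{i_t}(y)\le\frac L2\|y\|^2 .
\end{equation}
By (\ref{descent}) we also have $0\le h_i(x_0+2y)\le h_i(x_0)+2\langle\nabla h_i(x_0),y\rangle+2L\|y\|^2$, and hence
\begin{equation}\label{anchor}
-\langle\nabla h_i(x_0),y\rangle\le\frac12h_i(x_0)+L\|y\|^2 .
\end{equation}
For SVRDA, $b_t=\nabla h_{i_t}(x_0)$ and $\frac{\eta-L}2\ge\frac L2+L$. Taking $y=\delta_t$, we see that the $t$th summand in Lemma \ref{mainlemma} is at most $\frac12h_{i_t}(x_0)$, whose mean is $\frac12F(x_0)$. Therefore
\begin{equation}\label{stage}
\E P(x_m)+\frac{\eta+m\mu}{2m}\E\|v_m\|^2\le\frac12F(x_0)+\frac\eta{2m}\|v_0\|^2 .
\end{equation}
Now $F(x_0)\le P(\widetilde x_{s-1})-\frac\mu2\|\widetilde x_{s-1}\|^2$ by (\ref{normal}), and $\|v_0\|^2\le(1-\alpha)\|\widetilde v_{s-1}\|^2+\alpha\|\widetilde x_{s-1}\|^2$ by convexity. Inserting these bounds and averaging over the earlier stages yields (\ref{main}).
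\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{appB}
We group the sum in Lemma \ref{mainlemma} by the sampled index.

\begin{proof}[Proof of Theorem \ref{thm2}]
Fix a sample path and an index $i$ drawn in this stage, say at the times $t_1<\dots<t_k$. Write $y_j=\delta_{t_j}$ and $y_{k+1}=0$. By the update of the table, $b_{t_1}=\nabla h_i(x_0)$ and $b_{t_{j+1}}=\nabla\ell_{t_j}$ for $j<k$. Regrouping and applying (\ref{fresh}) and (\ref{anchor}), we obtain
\begin{equation}\label{regroup}
\begin{split}
\sum_{j=1}^k\big[\ell_{t_j}(y_j)-\langle b_{t_j},y_j\rangle\big]
&=-\langle\nabla h_i(x_0),y_1\rangle+\sum_{j=1}^k\ell_{t_j}(y_j-y_{j+1})\\
&\le\frac12h_i(x_0)+L\|y_1\|^2+\frac L2\sum_{j=1}^k\|y_j-y_{j+1}\|^2\\
&\le\sum_{j=1}^k\Big[\frac12h_i(x_0)+2L\|y_j\|^2\Big].
\end{split}
\end{equation}
The last line uses $h_i(x_0)\ge0$ and $\|y-y'\|^2\le2\|y\|^2+2\|y'\|^2$. Add (\ref{regroup}) over the indices drawn. Since $\frac{\eta-L}2\ge2L$, the sum in Lemma \ref{mainlemma} is again at most $\frac12\sum_{t=1}^mh_{i_t}(x_0)$. This gives (\ref{stage}), and (\ref{main}) follows as before.
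\end{proof}

\end{document}
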